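# Decomposition through Product Accounts in Cross-Selling with Static Packaging and Emergency Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the cross-selling model of Netessine, Savin and Xiao, in which a retailer offers each customer the requested product together with a second one at a dynamically chosen price. Their main result concerns fixed pairings of products (static packaging) when missing items can be procured at a constant unit cost (emergency replenishment). It states that the optimal expected profit over a finite horizon is a sum of single-product value functions.

We give a short proof of this result at full strength. Each product receives its own account. A single telescoping inequality bounds the expected balance of an account, and one policy attains all the bounds because each price affects only one expected one-period entry. The argument needs neither the multi-product Bellman equation nor an enumeration of stock-out patterns.

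## 1 Introduction

An online customer who selects one product is often invited to add another. Pricing such an offer appears to require knowledge of the retailer's entire inventory: a package draws on two stocks, and each of these may be tied to further products by other packages. With $m$ products, the natural formulation is an $m$-dimensional dynamic program (hereafter, DP).

Netessine, Savin and Xiao [4] showed that this dimensionality disappears in an important case. Suppose that the complement offered with each product is fixed in advance, and that an out-of-stock item can always be supplied at an extra unit cost (the Emergency Replenishment model, hereafter the ER model). Then the DP splits into $m$ one-dimensional DPs. This *decomposition property*, their Proposition 1, is the central structural result of that paper.

The proof in [4] is a backward induction on the $m$-dimensional Bellman equation. That equation is expanded into four sums, according to whether the requested product and its complement are in stock. The induction hypothesis turns differences of the joint value function into single-product differences, and the terms, which are indexed by customer class, are then collected by product.

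We divide the profit among the products *before* optimizing. The rest of the argument concerns one product, and it consists of reading the mean of one random variable from the definition of that product's value function. The four sums, the marginal values and the regrouping are no longer needed. The proof uses only conditional expectation and a telescoping sum, and it explains the result: no two products compete for control of the same price.

After reviewing related work, we describe the model in Section 2 and state the decomposition property in Section 3. Section 4 shows where emergency replenishment and static packaging are needed, and Section 5 summarizes. The complete proof is in the Appendix.

### 1.1 Related literature

The model, the single-product recursions and the decomposition property all come from [4], which contains the only earlier proof known to us. Our description of that proof and our references to its equations follow the authors' manuscript of November 2004. The division of revenue that we use also appears there, in a comment interpreting the proposition. Our contribution is to turn that interpretation into a proof that replaces the calculation. The telescoping step is the familiar verification argument of dynamic programming (see Puterman [6] for the general theory), and we write it out in full.

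Dividing revenue among resources is also an established technique in network revenue management. Topaloglu [7] and Kunnumkal and Topaloglu [3] allocate itinerary fares to flight legs and bound the network value from above using single-leg DPs. Such bounds need not be attained, since different legs may prefer different decisions. Our upper bound is of the same kind, but in the present model no such disagreement can occur.

Exact separation is known in other settings. Plambeck and Ward [5] establish it for a class of assemble-to-order systems with expediting, a parallel already noted in [4]. Chen and Peng [2] characterize when the discounted value of a given policy in a multi-agent system decomposes for all additive rewards, and they show that independence of the agents is not required. Finally, Aydin and Ziya [1] study the related problem of pricing a promotional item that is offered to buyers of other products. Our proof does not rely on results from any of these papers.

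## 2 Modeling cross-selling with static packaging

A company sells $m\ge 2$ products over decision epochs $1,\dots,N$. At most one customer arrives in each epoch. Independently of the past, a class $k$ customer arrives with probability $\lambda_k$, where $\sum_k\lambda_k\le 1$, and requests one unit of product $k$ at the fixed price $p_k$.

This customer is offered product $k$ together with a fixed complement $j(k)\ne k$ at a package price $q_k$. She buys the package with probability $\bar F_k(q_k)=1-F_k(q_k)$, and otherwise buys product $k$ alone. In the notation of [4], $q_k=p_{k,j(k)}$ and $F_k=F_{k,j(k)}$. The map $j$ is otherwise arbitrary: it may contain cycles, and several products may share a complement. Let

$$E(i)=\{k: j(k)=i\}$$

be the set of classes to which product $i$ is offered as a complement. These sets are disjoint, and $i\notin E(i)$.

Selling a unit of product $i$ lowers its stock by one if that stock is positive. If the stock is zero, the company pays $b_i$ to procure the unit and the stock remains zero. Units left after epoch $N$ are worthless.

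In each epoch, a *policy* uses the history to select a price list $\mathbf q=(q_1,\dots,q_m)$, and it quotes $q_k$ if a class $k$ customer arrives. This is the same as choosing the price after observing the class. A policy generates finitely many histories, so all expectations below are finite sums. As in [4], $V_n(\mathbf I)$ denotes the optimal expected profit in epochs $n,\dots,N$, starting from inventory $\mathbf I=(I_1,\dots,I_m)\in\mathbb Z_+^m$.

For comparison with [4], we record the Bellman equation of the problem:

$$V_n(\mathbf I)=\max_{\mathbf q}\ \mathbb E_{\mathbf q}\big[\pi+V_{n+1}(\mathbf I')\big],\qquad V_{N+1}=0. \tag{1}$$

Here $\pi$ is the epoch's revenue less its procurement costs, and $\mathbf I'$ is the resulting inventory. Since $q_k$ matters only when class $k$ arrives, the maximum can be taken class by class. Writing out the expectation then gives equations (7)–(8) of [4].

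## 3 Decomposition in the Emergency Replenishment model

We first recall the single-product functions of [4].

**Definition 1**

*For $i=1,\dots,m$ and integers $x\ge0$, let $G^i_{N+1}(x)=0$ and, for $n=N,\dots,1$,*

$$
\begin{aligned}
G^i_n(x)={}&\lambda_i\big(p_i+G^i_{n+1}(x-1)\big)+\Big(1-\lambda_i-\sum_{k\in E(i)}\lambda_k\Big)G^i_{n+1}(x)\\
&+\sum_{k\in E(i)}\lambda_k\max_{q_k}\Big(F_k(q_k)\,G^i_{n+1}(x)+\bar F_k(q_k)\big(q_k-p_k+G^i_{n+1}(x-1)\big)\Big),
\end{aligned}\tag{2}
$$

*where $G^i_{n+1}(-1)$ is an abbreviation for $G^i_{n+1}(0)-b_i$.*

For $x\ge1$ this is equation (9) of [4], and for $x=0$ it is their equation (10). As in [4], the maxima in (2) are taken to exist. We place no further condition on the distributions $F_k$.

**Proposition 1** (Netessine, Savin and Xiao [4])

*Consider the ER model under any static packaging.*

*a) For every $n=1,\dots,N+1$ and $\mathbf I\in\mathbb Z_+^m$,*

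$$V_n(\mathbf I)=\sum_{i=1}^m G^i_n(I_i).$$

*b) It is optimal to quote to class $k$, in each epoch $n$, a price $q_k$ that attains the maximum in (2) with $i=j(k)$ and $x$ equal to the current stock of product $j(k)$.*

The proof rests on the following bookkeeping rule.

> **Product accounts.** When a class $k$ customer arrives, credit $p_k$ to account $k$. If she buys the package, credit the remaining $q_k-p_k$ to account $j(k)$. Charge each emergency cost $b_i$ to account $i$.

The accounts always add up to the company's profit. Moreover, a class $k$ customer takes one unit of product $k$ and contributes $p_k$ to its account whatever she decides about the package. The price quoted to her therefore matters only to account $j(k)$, and it can be chosen in the interest of that account alone. Sales of different products are dependent, but this dependence does not affect the expectation of a sum.

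## 4 Lost sales and dynamic packaging

Two examples show where the assumptions enter. In both, $N=1$, all individual prices equal $1$, and package reservation prices are uniform on $[1,2]$. The best offer of an in-stock complement then adds $\max_{1\le q\le2}(2-q)(q-1)=1/4$ to the expected revenue from a customer.

Emergency replenishment ensures that the opportunities to sell product $i$ do not depend on other stocks. In the Lost Sales model of [4], out-of-stock items cannot be sold, so a stock-out of product $k$ also ends the offers of $j(k)$ to class $k$. As observed there, separability then fails. With two products and $\lambda_1=\lambda_2=\lambda>0$,

$$V_1(1,1)+V_1(0,0)=\tfrac52\lambda\ne2\lambda=V_1(1,0)+V_1(0,1).$$

Static packaging ensures that each decision concerns one account. If the company may choose the complement, two products can compete for the same offer. Take the ER model with three products, $\lambda_1=\lambda>0$, $\lambda_2=\lambda_3=0$ and $b_2=b_3=1$. Then $V_1(1,I_2,I_3)$ equals $\lambda$ if $I_2=I_3=0$ and $\tfrac54\lambda$ otherwise, which again is not separable.

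## 5 Summary

Under static packaging and emergency replenishment, profit can be divided into product accounts so that each package price belongs to exactly one of them. All expected balances can then be maximized simultaneously. This gives the decomposition property of [4], together with an optimal pricing policy, without any calculation involving the joint value function.

## References

[1] Aydin, G., and S. Ziya, "Pricing promotional products under upselling", *Manufacturing & Service Operations Management*, 10 (2008), 360–376.

[2] Chen, S., and T. Peng, "Multi-agent Markov entanglement", arXiv:2506.02385 (2025).

[3] Kunnumkal, S., and H. Topaloglu, "A new dynamic programming decomposition method for the network revenue management problem with customer choice behavior", *Production and Operations Management*, 19 (2010), 575–590.

[4] Netessine, S., S. Savin and W. Xiao, "Revenue management through dynamic cross selling in e-commerce retailing", *Operations Research*, 54 (2006), 893–913. Manuscript available at https://repository.upenn.edu/oid_papers/123.

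[5] Plambeck, E.L., and A.R. Ward, "Note: A separation principle for a class of assemble-to-order systems with expediting", *Operations Research*, 55 (2007), 603–609.

[6] Puterman, M.L., *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley (1994).

[7] Topaloglu, H., "Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management", *Operations Research*, 57 (2009), 637–649.

## Appendix

**Proof of Proposition 1**

Run any policy from inventory $\mathbf I$ in epoch $n$, and fix a product $i$. Let $X_t$ be its stock at the start of epoch $t$, and let $\pi^i_t$ be the net amount entered in its account during that epoch.

Condition on the history before epoch $t$, which determines $x=X_t$ and the prices $\mathbf q$. By the bookkeeping rule,

$$
\pi^i_t+G^i_{t+1}(X_{t+1})=
\begin{cases}
p_i+G^i_{t+1}(x-1) & \text{with probability }\lambda_i,\\
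q_k-p_k+G^i_{t+1}(x-1) & \text{with probability }\lambda_k\bar F_k(q_k),\text{ for each } k\in E(i),\\
G^i_{t+1}(x) & \text{otherwise.}
\end{cases}
$$

This covers $x=0$, where a sale costs $b_i$ and leaves the stock at zero, exactly as $G^i_{t+1}(-1)$ records. The mean of this random variable is the right-hand side of (2) for epoch $t$, evaluated at the chosen prices instead of maximized. Hence

$$\mathbb E\big[\pi^i_t+G^i_{t+1}(X_{t+1})\,\big|\,\text{history}\big]\le G^i_t(X_t), \tag{3}$$

with equality if the prices $q_k$, $k\in E(i)$, attain the maxima in (2).

Take expectations in (3) and sum over $t=n,\dots,N$. The $G^i$ terms telescope and $G^i_{N+1}(X_{N+1})=0$, so

$$\mathbb E\sum_{t=n}^N\pi^i_t\le G^i_n(I_i). \tag{4}$$

Adding the accounts shows that no policy has expected profit above $\sum_iG^i_n(I_i)$. Because the sets $E(i)$ are disjoint, the conditions for equality for different products concern different prices. The policy in part b) meets all of them in every epoch, so it attains (4) for every $i$. This proves both parts. ∎

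**Remark.** If $V_n$ is defined by the recursion (1) rather than as an optimal expected profit, no additional theorem is needed. Put $W_n(\mathbf I)=\sum_iG^i_n(I_i)$. Summing (3) over $i$ at $t=n$ gives $\mathbb E_{\mathbf q}[\pi+W_{n+1}(\mathbf I')]\le W_n(\mathbf I)$ for every $\mathbf q$, with equality at the prices of part b). Since $W_{N+1}=0$, the function $W$ is the solution of (1).
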